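# Quasi Conjunction of $n$ Conditional Events: A Direct Proof of the Coherent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Gilio and Sanfilippo gives the coherent extensions of a probability assessment on $n$ conditional events to their quasi conjunction. When the underlying events are logically independent, these extensions form the interval between the Łukasiewicz t-norm and the Hamacher t-conorm (with parameter $0$) of the assessed values. We give a short proof that uses only the betting definition of coherence. Two explicit combinations of bets exclude the values outside the interval, whatever the logical relations. Under logical independence, two explicit distributions show that every value inside it is coherent. The proof treats all $n$ at once and covers the extreme probabilities $0$ and $1$. The known bounds for quasi disjunction and for the Or rule follow, each under its usual independence assumption.

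*Keywords:* coherence, conditional events, quasi conjunction, quasi disjunction, t-norms, Or rule.

## 1. Introduction

The premises of a default inference are seldom certain, so one wants to know exactly what their probabilities imply for the conclusion. In Adams' logic of conditionals [1], several premises are combined through their quasi conjunction. This operation also underlies the Quasi And rule of Dubois and Prade [2] and the characterization of probabilistic entailment in [8]. De Finetti's notion of coherence [3] is a natural setting for the question, since it allows conditioning events of probability zero.

For logically independent events, Gilio and Sanfilippo [7, Theorem 8] showed that the coherent probabilities of the quasi conjunction range from the Łukasiewicz t-norm to the Hamacher t-conorm of the probabilities of the premises. These bounds, and those for the Or rule, also appear in Gilio [6]. The proof in [7] starts from the case of two conditional events, quoted from [5]. That case rests on the geometrical characterization of coherence and on the study of a convex hull of eight points in three dimensions. The general case is then reached by induction, using the associativity of quasi conjunction and the associativity and monotonicity of the two bounds. (We know [5] and [6] through the account in [7] and the abstract of [6].)

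Here we prove the same theorem directly from the definition of coherence. We need no convex hulls, no theorem of the alternative, no extension theorem and no induction on the number of premises. Two observations make this possible. First, each bound is certified by one combination of bets and attained by one distribution, and all four can be written down for every $n$. Second, the sign of the stake on the quasi conjunction decides which of the two distributions rules out a Dutch Book. As a result, conditioning events of probability zero need no separate analysis.

Several ingredients are known. For ordinary probabilities, the lower inequality is Adams' principle that the uncertainty of a quasi conjunction is at most the sum of the uncertainties of its members [1]. The distribution attaining it is a folklore construction for the sharpness of the Boole–Fréchet bound (on sharpness, see [4, 9]). The expression of the upper bound through odds occurs in [6, 7]. Averaging a gain to exclude a Dutch Book goes back to de Finetti [3]. Our contribution is the direct argument for the upper bound and the reduction of the whole theorem to these few steps.

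We start by fixing notation for coherence and for the t-norms involved (Section 2). We then prove the theorem on quasi conjunction (Section 3). From it and its proof we obtain the bounds for quasi disjunction and for the Or rule (Section 4). We close with some comments (Section 5).

## 2. Preliminary Notions

### 2.1. Conditional events and coherence

An event and its indicator are denoted by the same letter. We write $AB$, $A\vee B$ and $A^c$ for conjunction, disjunction and negation. For $H\neq\emptyset$, the conditional event $E|H$ is *true* on $EH$, *false* on $E^cH$ and *void* on $H^c$.

Let $\mathcal F_n=(E_1|H_1,\dots,E_n|H_n)$. A *constituent* is a logically possible assignment of the values true, false and void to its members. If $E_1,H_1,\dots,E_n,H_n$ are logically independent, all $3^n$ assignments are possible. By a *distribution* we mean a probability distribution on the finite set of constituents.

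Given an assessment $\mathcal P=(p_1,\dots,p_n)$ on $\mathcal F_n$, a unit bet on $E_i|H_i$ yields the gain
$$G_i=H_i(E_i-p_i).$$

**Definition 1.** The assessment $\mathcal P$ is *coherent* if, for every nonempty $J\subseteq\{1,\dots,n\}$ and all real stakes $s_i$, the gain $\sum_{i\in J}s_iG_i$ is nonnegative on at least one constituent contained in $\bigvee_{i\in J}H_i$.

This is the definition used in [7]. By reversing the stakes, the gain must also be nonpositive on at least one such constituent. A single bet shows that coherent values lie in $[0,1]$. A number $z$ is a *coherent extension* of $\mathcal P$ to a further conditional event if $(\mathcal P,z)$ is coherent on the enlarged family.

### 2.2. Łukasiewicz and Hamacher operations

For $\mathcal P\in[0,1]^n$ we set
$$q_i=1-p_i,\qquad Q=\sum_{i=1}^n q_i .$$
When every $p_i<1$, we also introduce the odds and their sum,
$$r_i=\frac{p_i}{q_i},\qquad R=\sum_{i=1}^n r_i .$$
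The $n$-ary Łukasiewicz t-norm and Hamacher t-conorm with parameter $0$ are
$$
T_L(\mathcal P)=\max(1-Q,\,0),\qquad
S_0^H(\mathcal P)=
\begin{cases}
1, & \text{if some } p_i=1,\\[1mm]
\dfrac{R}{1+R}, & \text{otherwise.}
\end{cases}
\tag{1}
$$
These are the expressions in the statement of [7, Theorem 8], and we use no other facts about the two operations. Note that $T_L(\mathcal P)\le p_1\le S_0^H(\mathcal P)$.

The dual operations are
$$S_L(\mathcal P)=1-T_L(q_1,\dots,q_n),\qquad T_0^H(\mathcal P)=1-S_0^H(q_1,\dots,q_n).$$
Thus $S_L(\mathcal P)=\min(\sum_i p_i,1)$. Moreover, $T_0^H(\mathcal P)=0$ if some $p_i=0$, and $T_0^H(\mathcal P)=(1+\sum_i q_i/p_i)^{-1}$ otherwise.

## 3. Coherent Bounds for Quasi Conjunction

We put
$$H=\bigvee_{i=1}^n H_i,\qquad F_i=E_i^cH_i,\qquad F=\bigvee_{i=1}^n F_i .$$

**Definition 2** ([1]). The *quasi conjunction* of $\mathcal F_n$ is
$$\mathcal C(\mathcal F_n)=\bigwedge_{i=1}^n(E_iH_i\vee H_i^c)\,\Big|\,H\;=\;F^c|H .$$

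It is false when some member is false, void when all members are void, and true otherwise.

**Theorem 1.** Let $\mathcal P\in[0,1]^n$ be an assessment on $\mathcal F_n$, and let $l=T_L(\mathcal P)$ and $u=S_0^H(\mathcal P)$.

(a) Whatever the logical relations among the events, every coherent extension $z$ of $\mathcal P$ to $\mathcal C(\mathcal F_n)$ lies in $[l,u]$.

(b) If $E_1,H_1,\dots,E_n,H_n$ are logically independent, every $z\in[l,u]$ is a coherent extension of $\mathcal P$ to $\mathcal C(\mathcal F_n)$.

*Proof.* Let $G_0$ be the gain of a unit bet on $\mathcal C(\mathcal F_n)$ at price $z$. On $H$ we have $G_0=1-z-F$.

(a) We already know that $0\le z\le1$.

*Lower bound.* Since $G_i=q_iH_i-F_i$ and $\sum_iF_i\ge F$, we have $\sum_iG_i\le Q-F$. Hence
$$\sum_{i=1}^nG_i-G_0\;\le\; z-(1-Q)\qquad\text{on } H. \tag{2}$$
By coherence, the left side is nonnegative somewhere on $H$. So $z\ge1-Q$, and therefore $z\ge l$.

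*Upper bound.* We may assume that every $p_i<1$, since otherwise $u=1$. Then $G_i/q_i=E_iH_i-r_iF_i$. The sum of these terms is always at least $-R$. On $HF^c$ it is at least $1$, because there some member is true and none is false. Thus $\sum_iG_i/q_i\ge1-(1+R)F$ on $H$, and
$$\sum_{i=1}^n\frac{G_i}{q_i}-(1+R)G_0\;\ge\;(1+R)z-R\qquad\text{on } H. \tag{3}$$
By coherence, the left side is nonpositive somewhere on $H$. So $z\le R/(1+R)=u$.

(b) Call a distribution *fair* if it is concentrated on $H$ and gives mean zero to each of $G_1,\dots,G_n$. We construct two fair distributions. All the constituents they use are possible, by logical independence.

*A fair $\mu$ with $\mu(F^c)=l$.* On a circle of length $1$, lay arcs of lengths $q_1,\dots,q_n$ end to end, continuing around the circle if $Q>1$. Choose a point uniformly at random. Declare $E_i|H_i$ false if the point lies in the $i$-th arc, and true otherwise. Under the resulting distribution $\mu$, every $H_i$ is true and $\mu(F_i)=q_i$, so $\mu$ is fair. The arcs cover a length $\min(Q,1)$, whence $\mu(F^c)=l$.

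*A fair $\nu$ with $\nu(F^c)=u$.* Let $A_i$ be the constituent on which $E_i|H_i$ is true and all other members are void. Let $B$ be the constituent on which all members are false. If some $p_j=1$, put all the mass on $A_j$, where every $G_i$ vanishes and $F$ is false. Otherwise put
$$\nu(A_i)=\frac{r_i}{1+R}\quad(i=1,\dots,n),\qquad \nu(B)=\frac1{1+R}.$$
Then $G_i$ has mean $(r_iq_i-p_i)/(1+R)=0$, and $\nu(F^c)=R/(1+R)=u$.

*Coherence.* Let $l\le z\le u$. Take any nonempty subfamily of the $n+1$ conditional events, with any stakes. Write its gain as $G=s_0G_0+\sum_{i=1}^ns_iG_i$, giving stake zero to the members left out.

- If $s_0\le0$, the $\mu$-mean of $G$ is $s_0(l-z)\ge0$. So $G\ge0$ on a constituent where all the conditioning events are true.
- If $s_0>0$, the subfamily contains $\mathcal C(\mathcal F_n)$, so the disjunction of its conditioning events is $H$. The $\nu$-mean of $G$ is $s_0(u-z)\ge0$. So $G\ge0$ on a constituent contained in $H$.

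In both cases the requirement of Definition 1 is met. $\square$

Applied to the first $k$ members of $\mathcal F_n$, for $k=2,\dots,n$, Theorem 1 gives [7, Theorem 8] in full. Since $[l,u]$ is nonempty, it also shows that every $\mathcal P\in[0,1]^n$ is coherent under logical independence.

**Remark 1.** When some $p_j=1$, the distribution $\nu$ gives probability zero to every $H_i$ with $i\ne j$. This does no harm, because $\nu$ is used only for subfamilies containing the quasi conjunction. All other subfamilies are handled by $\mu$, under which no bet is called off.

**Example 1.** Let $\mathcal P=(\frac23,\frac34)$, with logically independent events. Then $Q=\frac7{12}$ and $R=2+3$, so $[l,u]=[\frac5{12},\frac56]$. The distribution $\mu$ gives masses $\frac13,\frac14,\frac5{12}$ to (false, true), (true, false) and (true, true). The distribution $\nu$ gives masses $\frac26,\frac36,\frac16$ to (true, void), (void, true) and (false, false).

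Recall that $\mathcal F_n$ is *p-consistent* if the assessment $(1,\dots,1)$ on it is coherent. Such a family *p-entails* a conditional event if every coherent extension of $(1,\dots,1)$ to that event equals $1$. As $T_L(1,\dots,1)=1$, part (a) yields the following rule of [7, 8], with no independence assumption.

**Corollary 1** (Quasi And). Every p-consistent family $\mathcal F_n$ p-entails $\mathcal C(\mathcal F_n)$.

**Remark 2.** Formula (1) also leads from bounds on the conclusion back to the premises. For $0<\gamma\le1$, we have $l\ge\gamma$ if and only if $Q\le1-\gamma$. For $0\le\gamma<1$, we have $u\le\gamma$ if and only if every $p_i<1$ and
$$\sum_{i=1}^n\frac{p_i}{1-p_i}\le\frac{\gamma}{1-\gamma}.$$
This single inequality describes the set that is given recursively in [7, Theorem 10].

## 4. Coherent Bounds for Quasi Disjunction

**Definition 3** ([1]). The *quasi disjunction* of $\mathcal F_n$ is $\mathcal D(\mathcal F_n)=\big(\bigvee_{i=1}^nE_iH_i\big)\,\big|\,H$.

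As in [7, Theorem 11], its bounds follow by duality.

**Theorem 2.** Let $\mathcal P\in[0,1]^n$ be an assessment on $\mathcal F_n$. Every coherent extension $z$ of $\mathcal P$ to $\mathcal D(\mathcal F_n)$ satisfies
$$T_0^H(\mathcal P)\le z\le S_L(\mathcal P).$$
If $E_1,H_1,\dots,E_n,H_n$ are logically independent, every such $z$ is a coherent extension.

*Proof.* Replacing a conditional event $A|K$ by $A^c|K$, and its price $p$ by $1-p$, only changes the sign of its gain. It therefore preserves coherence. Applied to $\mathcal D(\mathcal F_n)$, this replacement gives the quasi conjunction of $E_1^c|H_1,\dots,E_n^c|H_n$. Now apply Theorem 1 to that family, with the assessment $(q_1,\dots,q_n)$ and the extension $1-z$. $\square$

### 4.1. The Or rule

When all the consequents equal one event $E$, both $\mathcal C(\mathcal F_n)$ and $\mathcal D(\mathcal F_n)$ reduce to $E|H$. The distribution $\nu$ is still available in this case, and it gives the bounds of [6] and [7, Theorem 12].

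**Theorem 3.** Let $E,H_1,\dots,H_n$ be logically independent, and let $\mathcal P\in[0,1]^n$ be an assessment on $(E|H_1,\dots,E|H_n)$. Then $z$ is a coherent extension of $\mathcal P$ to $E|H$ if and only if
$$T_0^H(\mathcal P)\le z\le S_0^H(\mathcal P).$$

*Proof.* The inequalities are necessary by Theorem 1(a) and the first part of Theorem 2.

Conversely, suppose that they hold. The constituents $A_i=EH_i\bigwedge_{j\ne i}H_j^c$ and $B=E^cH_1\cdots H_n$ are possible. So the construction in Theorem 1 gives a fair distribution $\nu$ with $\nu(E)=S_0^H(\mathcal P)$. Exchanging $E$ with $E^c$ and $p_i$ with $q_i$ gives a fair distribution $\nu'$ with $\nu'(E)=T_0^H(\mathcal P)$.

Consider a nonempty subfamily with given stakes. If it contains $E|H$, with stake $s_0$, its gain has nonnegative mean under $\nu$ when $s_0\ge0$, and under $\nu'$ when $s_0<0$. Both distributions are concentrated on $H$. If it does not contain $E|H$, construct $\nu$ for that subfamily alone. This distribution is concentrated on the disjunction of the subfamily's conditioning events and gives the gain mean zero. In each case Definition 1 is satisfied. $\square$

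## 5. Conclusions

We have derived the coherent interval for the quasi conjunction of $n$ conditional events, under logical independence, from the inequalities (2) and (3) and the distributions $\mu$ and $\nu$. The proof also explains why the two bounds have different forms. The lower bound is attained when no premise is void and the failures overlap as little as possible, so the uncertainties $1-p_i$ add. The upper bound is attained when the premises succeed one at a time and fail all together, so the odds $p_i/(1-p_i)$ add. The same constructions give the bounds for quasi disjunction and for the Or rule. We have not revisited the separate results of [7] on the inclusion relation, the compound probability theorem and the Loop rule.
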